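\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title[`Almost Sure' Stability of Chaos]{`Almost Sure' Stability of Chaos in Smooth Conservative Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We perturb a smooth volume preserving map of a torus by an explicit, small, random $C^\infty$ diffeomorphism. The perturbation is drawn once, so the resulting iteration is deterministic. We prove that its averaged finite time Lyapunov exponents almost surely converge at a universal rate. It follows that the integrated exponents of every smooth volume preserving diffeomorphism of a torus are stable in probability, with no hyperbolicity or domination assumption. It also follows that undamped momentum descent with a large learning rate $\eta$, perturbed in this way, has with high probability all its exponents equal to $\pm(1+o(1))\log\eta$ on nearly the whole phase space, in every dimension. For the Chirikov standard map, a perturbation of size $e^{-\eta}$ gives metric entropy $(1+o(1))\log\eta$ with probability at least $1-e^{-\eta}$.
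\end{abstract}

\maketitle

\begin{section}{Motivation}\label{intro}

Two questions lead to this paper, one from learning and one from ergodic theory.

Mondal and Ghosh \cite{mg} proposed that a learning iteration is `almost surely' chaotic. Their argument concerns typical sequences of numbers, and it does not put a probability on update rules. Positive Lyapunov exponents are indeed measured in training at large learning rates \cite{jsl}. The mathematical question is this: \emph{if a smooth update rule is drawn at random and then iterated forever, does it have positive exponents on a set of positive volume?} Some restriction is needed, because a contraction stays a contraction under small perturbations. We study rules which preserve volume, such as momentum descent without friction.

With one trainable parameter and a cosine loss, that method is the standard map, the subject of Sinai's positive entropy conjecture \cite{si}. Expansion over a bounded time is easy to see. The difficulty is that the expanded direction may later be turned into a contracted one, so that the growth is cancelled. Such cancellation does occur, and produces many elliptic islands \cite{du}. This leads to the second question, surveyed in \cite{pe}: \emph{do nonzero exponents survive a typical perturbation?} In the sense of Baire category in the $C^1$ topology they do not, unless there is a dominated splitting \cite{bo,bv}.

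The closest positive results use fresh noise at every step. In that setting Ledrappier and Young \cite{ly} proved stability of exponents under regularity conditions on the noise. Blumenthal, Xue and Young \cite{bxy} obtained large exponents for the noisy standard map, and coupled standard maps were treated in \cite{bxya}. Berger and Carrasco \cite{bc} replaced the noise by an external Anosov system. Without any forcing, Berger and Turaev \cite{bt} constructed special smooth perturbations with positive metric entropy near every conservative surface map with an elliptic point.

We show that the randomness need only be drawn once. There are three results.
\begin{enumerate}
\item After a random smooth perturbation of size $\eps$, almost no cancellation takes place beyond a time of order $\log(1/\eps)$ (theorem \ref{main}).
\item The integrated exponents of an arbitrary smooth conservative map of a torus are stable in probability (theorem \ref{stable}).
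\item Perturbed momentum descent is hyperbolic on nearly all of its phase space, with asymptotically maximal exponents (theorem \ref{mom}).
\end{enumerate}

The proof rests on a dichotomy. If an orbit segment visits a small ball only once, the perturbation in that ball acts like fresh noise and prevents cancellation. If it visits the ball twice, we show that it must visit a slightly larger ball a third time, in between. Repeating this gives very many visits. An orbit segment made only of such points has a short description, and therefore cannot expand much, except on a set of tiny volume.

Several tools are borrowed. Product measures on smooth maps, with an analysis of close returns, appear in the work of Kaloshin and Hunt \cite{kh}. Independent bumps at all scales were used for deterministic potentials by Chulaevsky \cite{ch}. The comparison of times $n$ and $2n$, and the avalanche principle, are taken from Goldstein and Schlag \cite{gs}. Lemma \ref{yom} is Yomdin's lemma for curves \cite{yo}, which we use at a growing order of smoothness as in \cite{bly}.
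\end{section}

\begin{section}{The Nature of Conservative Iterations}\label{setup}

Let $\T^d=\R^d/\mathbb{Z}^d$ with $d\ge2$, and let $\mu$ be Lebesgue measure. A map is \emph{conservative} if it is a $C^\infty$ diffeomorphism of $\T^d$ preserving $\mu$. For a map or vector field $g$ we write $[g]_s=\sup\|D^sg\|$, using the operator norm of multilinear maps.

\begin{subsection}{Learning as a Conservative Map}

\begin{definition}\label{momdef}
\textbf{The Momentum Iteration.}

For a loss $\mathcal L:\T^m\to\R$ and a learning rate $\eta>0$, undamped momentum descent is
$$
x_{t+1}=x_t+(x_t-x_{t-1})-\eta\nabla\mathcal L(x_t).
$$
It is the iteration of the conservative map
$$
f_\eta(x,y)=\big(y,\;2y-x-\eta\nabla\mathcal L(y)\big)
$$
of $\T^{2m}$. The standard map is the case $m=1$, $\mathcal L(y)=(2\pi)^{-2}\cos2\pi y$.
\end{definition}

\begin{definition}\label{fte}
\textbf{Finite Time Exponents.}

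Let $F$ be conservative, $z\in\T^d$ and $z_t=F^t(z)$. For $a\le b$ and $0\le k\le d$ put
$$
S_k(a,b)=\log\big\|\wedge^kDF^{b-a}(z_a)\big\|,\qquad
A_k(F,n)=\frac1n\int S_k(0,n)\,d\mu(z).
$$
\end{definition}

The number $S_k$ is the logarithm of the product of the $k$ largest singular values. It is concave in $k$, and $S_0=S_d=0$, so it is nonnegative. If $\lambda_1(F,z)\ge\dots\ge\lambda_d(F,z)$ are the Lyapunov exponents, then by theorem \ref{king}
$$
A_k(F):=\int(\lambda_1+\dots+\lambda_k)\,d\mu=\lim_nA_k(F,n)=\inf_nA_k(F,n).
$$
So a finite computation always bounds $A_k(F)$ from above. Our task is to bound it from below.
\end{subsection}

\begin{subsection}{Drawing the Update Rule at Random}

Fix an integer $j_0\ge3$, as large as desired. Constants $C,c>0$ depend only on $d$, on $j_0$ and on the fields $X_\xi$ below, unless stated otherwise. The number $\eps>0$ is always small in terms of these. Put
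$$
\ell=\log\frac1\eps,\qquad \ell_j=2^{j^2}\ell,\qquad
\delta_j=e^{-\ell_j},\qquad \rho_j=\delta_j^{3/4},\qquad
\sigma_j=\delta_{j+1}^{1/4}=\delta_j^{\,2^{2j-1}}.
$$

Let $\mathfrak e$ be the space of infinitesimal rigid motions $\xi(y)=b+\Xi y$ of $\R^d$, where $\Xi$ is skew symmetric. Fix a linear map $\xi\mapsto X_\xi$ into divergence free fields supported in $B(0,3)$, such that
$$
X_\xi=\xi\ \text{ on }B(0,2),\qquad [X_\xi]_s\le C^{s^2}|\xi|\quad(s\ge1).
$$
To obtain one, write $\xi$ as the divergence of a skew symmetric matrix of polynomials and multiply that matrix by a Gevrey cutoff.

\begin{definition}\label{frozen}
\textbf{The Frozen Perturbation.}

For each level $j\ge j_0$ fix a maximal $\delta_j/4$-separated set of centres in $\T^d$. Divide it into at most $C$ classes, so that the balls $B(q,3\delta_j)$ with centres $q$ in one class are disjoint. For every level and centre draw $\xi_q$ uniformly from $\{\xi\in\mathfrak e:|\xi|\le\sigma_j\}$, all independently. Let $h_q$ be the time one map of the field
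$$
y\mapsto\delta_jX_{\xi_q}\big((y-q)/\delta_j\big).
$$
Let $g_j$ be the composition of the maps $h_q$ of level $j$, class after class, and put
$$
\Phi_\eps=\lim_{J\to\infty}g_J\circ\dots\circ g_{j_0}.
$$
\end{definition}

The maps of one class of level $j$ together form the time one map of a field $X$ with
\begin{equation}\label{field}
\sup|X|\le C\sigma_j\delta_j,\qquad [X]_s\le C^{s^2}\sigma_j\delta_j^{1-s}.
\end{equation}
For each $s$ these bounds are summable in $j$. Hence every realisation of $\Phi_\eps$ is conservative, and
$$
\|\Phi_\eps-\mathrm{id}\|_{C^r}\le\eps\qquad\text{for } r=2^{j_0}.
$$
Also, any composition of consecutive factors of $\Phi_\eps$ has Lipschitz constant at most $2$, as does its inverse.

\begin{definition}\label{adm}
\textbf{Admissible Map.}

A conservative map $f$ is $(\eps,\kappa)$-admissible if $1\le\kappa\le\ell$ and
$$
[f]_1,\,[f^{-1}]_1\le\tfrac12e^{\kappa},\qquad [f]_s\le\eps^{-s^2}\quad(s\ge2).
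$$
\end{definition}

An analytic or Gevrey conservative map is admissible for a fixed $\kappa$ and all small $\eps$. General $C^\infty$ maps are handled by lemma \ref{smooth}.
\end{subsection}
\end{section}

\begin{section}{Probability, Recurrence and Cancellation}\label{core}

In this section $f$ is $(\eps,\kappa)$-admissible and $F=\Phi_\eps\circ f$. Both $F$ and $F^{-1}$ have Lipschitz constant at most $e^\kappa$.

\begin{subsection}{Properties of a Single Random Motion}

\begin{lemma}\label{local}
\textbf{Local Randomness.}

Fix $z\in\T^d$ and a level $i\ge j_0$. After conditioning on all the parameters but one, $F=P\circ h\circ Q$, where $P,Q$ are fixed conservative maps, $h$ is random, and:
\begin{enumerate}[(a)]
\item $F(z')=PQ(z')$ whenever $\dist(z',z)>\rho_i$;
\item the point $w=h(Qz)$ lies in a fixed ball of radius $C\delta_i\sigma_i$, and has density at most $C(\delta_i\sigma_i)^{-d}$;
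\item the matrix $R=Dh(Qz)$ lies in $SO(d)$, and $(w,R)$ has density at most $C(\delta_i\sigma_i)^{-d}\sigma_i^{-d^2}$ with respect to the product of Lebesgue and Haar measure.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition first on the levels below $i$. Let $q$ be a centre of level $i$ nearest to $g_{i-1}\circ\dots\circ g_{j_0}\circ f(z)$. Now condition on every remaining parameter except $\xi_q$, which is still uniform. Put $h=h_q$. Let $Q$ consist of $f$ and the factors applied before $h$, and let $P$ consist of those applied after it.

The earlier classes of level $i$ move points by at most $C\delta_i\sigma_i$, so $Qz\in B(q,\delta_i/2)$. If $Qz'\in B(q,3\delta_i)$, then $\dist(z',z)\le4e^\kappa\delta_i\le\rho_i$. This proves (a).

In the coordinate $(y-q)/\delta_i$, the map $h$ agrees on the unit ball with the rigid motion $\exp\xi_q$. This motion lies within $C\sigma_i$ of the identity, and has density at most $C\sigma_i^{-\dim\mathfrak e}$ with respect to Haar measure. If a motion is described by its value at a given point and by its linear part, Haar measure becomes the product of Lebesgue measure and Haar measure on $SO(d)$. Undoing the scaling gives (c). Integrating over the $C\sigma_i$-ball in $SO(d)$ gives (b).
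\end{proof}

\begin{lemma}\label{third}
\textbf{Two Visits Force a Third.}

For every $z$, every $t\ge1$ and every $i\ge j_0$, the event
$$
\dist(z_t,z)\le2\rho_{i+1}\quad\text{and}\quad\dist(z_u,z)>\rho_i\ \text{ for all }0<u<t
$$
has probability at most $\delta_{i+1}^{1/2}$.
\end{lemma}

\begin{proof}
Condition as in lemma \ref{local}. On this event, (a) gives $z_t=(PQ)^{t-1}P(w)$. The map $(PQ)^{t-1}P$ is fixed and preserves volume. So $w$ must lie in a fixed set of volume at most $C\rho_{i+1}^d$. By (b) the probability is at most
$$
C\Big(\frac{\rho_{i+1}}{\delta_i\sigma_i}\Big)^d=C\Big(\frac{\delta_{i+1}^{1/2}}{\delta_i}\Big)^d\le\delta_{i+1}^{1/2}.
$$
\end{proof}

Note that this bound does not depend on $t$.

\begin{lemma}\label{nocancel}
\textbf{No Cancellation at a Point Visited Once.}

There is a constant $C_1$ such that for every $z$, all $a\le0<b$, $i\ge j_0$ and $0<k<d$, the following two conditions hold together with probability at most $\delta_{i+1}$:
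\begin{gather*}
\dist(z_u,z)>\rho_i\quad\text{for all }u\in[a,b)\setminus\{0\},\\
S_k(a,b)<S_k(a,0)+S_k(1,b)-C_1\ell_{i+1}.
\end{gather*}
\end{lemma}

\begin{proof}
Condition as in lemma \ref{local}. Under the first condition, $DF^{b-a}(z_a)=V(w)\,R\,U$, where
$$
U=DQ(z)\,D(PQ)^{-a}\big((PQ)^az\big),\qquad V(w)=D(PQ)^{b-1}(Pw)\,DP(w).
$$
The matrix $U$ is fixed, and $V(w)$ does not depend on $R$. The logarithms of $\|\wedge^kU\|$ and $\|\wedge^kV(w)\|$ differ from $S_k(a,0)$ and $S_k(1,b)$ by at most $d\kappa$.

By the singular value decomposition there are decomposable unit $k$-vectors $\alpha$ and $\beta(w)$ with
$$
\|\wedge^k(VRU)\|\ge\|\wedge^kV\|\,\|\wedge^kU\|\,\big|\langle\beta(w),(\wedge^kR)\alpha\rangle\big|.
$$
The group $SO(d)$ acts transitively on oriented $k$-planes. So, for fixed $w$ and Haar distributed $R$, the last inner product is distributed as the upper left $k\times k$ minor of $R$. By lemma \ref{sub}, its absolute value is at most $\tau$ on a set of Haar measure at most $C\tau^c$. By (b) and (c), the probability of this under the actual law of $(w,R)$ is at most $C\sigma_i^{-d^2}\tau^c$. Take $\tau$ to be a large fixed power of $\delta_{i+1}$, and recall that $\kappa\le\ell_{i+1}$.
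\end{proof}
\end{subsection}

\begin{subsection}{Properties of Repetitive Orbits}

Nothing in this subsection is random. The statements hold for every realisation of $F$.

\begin{lemma}\label{deriv}
\textbf{Smoothness at a Small Scale.}

Let $j\ge j_0$, $r=2^j$ and $p=\lfloor\ell_j/(8\kappa)\rfloor$. If $0<\varrho\le\delta_j^{1/2}/r$, then
$$
\varrho^{\,s-1}[F^p]_s\le e^{2\kappa p}\qquad(1\le s\le r).
$$
\end{lemma}

\begin{proof}
Put $M_g(x)=\sum_{s=1}^r[g]_sx^s/s!$ for $x\ge0$. Fa\`a di Bruno's formula gives $M_{g\circ g'}\le M_g\circ M_{g'}$. Put $x_0=\delta_j^{1/4}$. Since $j\ge3$,
\begin{equation}\label{small}
\eps^{-2r}x_0\le\delta_{j-1}.
\end{equation}

Let $X$ be the field of one class of level $i$. By \eqref{field},
$$
M_X(x)\le C\sigma_i\,x\sum_{s=1}^r\frac{(\eps^{-2r}x/\delta_i)^{s-1}}{s!}.
$$
Let $x\le x_0$. By \eqref{small}, the right side is at most $C\sigma_ix$ if $i<j$, and at most $C\sigma_i\delta_i^{1-r}x$ if $i\ge j$. In both cases it is at most $C\delta_ix$.

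The time one map $g$ of $X$ is the $C^r$ limit of the iterates $(\mathrm{id}+X/n)^n$. Hence $M_g(x)\le e^{C\delta_i}x$ as long as $e^{C\delta_i}x\le x_0$. Composing over all classes and levels gives $M_{\Phi_\eps}(x)\le2x$ for $2x\le x_0$.

For $2\le s\le r$ we have $[f]_s\le\eps^{-2r(s-1)}$. So \eqref{small} also gives $M_f(x)\le(\frac12e^\kappa+1)x\le e^\kappa x$ for $x\le x_0$. Therefore $M_F(x)\le e^{2\kappa}x$ whenever $e^{2\kappa}x\le x_0$. As $e^{2\kappa p}\le\delta_j^{-1/4}$, we obtain
$$
M_{F^p}(x)\le e^{2\kappa p}x\qquad(x\le\delta_j^{1/2}).
$$
Take $x=r\varrho$ and use $s!\le r^{s-1}$.
\end{proof}

Call a curve \emph{$r$-bounded} if, after an affine change of its parameter interval to $[0,1]$, its derivatives of orders $1,\dots,r$ have norm at most $1$. Such a cur ve has length at most $1$.

\begin{lemma}\label{yom}
\textbf{Yomdin's Lemma for Curves.}

Let $r\ge2$ and $K\ge1$. Let $G:B(0,3)\to\R^d$ satisfy $[G]_s\le K$ for $1\le s\le r$, and let $\gamma$ be an $r$-bounded curve meeting the closed unit ball. Then $\{t:|G(\gamma(t))|\le1\}$ is covered by at most $12r^3K^{1/r}$ intervals on each of which $G\circ\gamma$ is $r$-bounded.
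\end{lemma}

\begin{proof}
By Fa\`a di Bruno's formula, $|(G\circ\gamma)^{(r)}|\le Kr!$. Cut the interval into $\lceil K^{1/r}\rceil$ equal pieces and rescale each to $[0,1]$. On a piece, $G\circ\gamma$ is a polynomial $T$ of degree less than $r$, plus a remainder whose derivative of order $s$ is at most $r^s$, for $0\le s\le r$.

The set to be covered lies in $\{|T|\le2\}$, a union of at most $r$ intervals. Rescale each to $[0,1]$. Markov's inequality for polynomials bounds $|T^{(s)}|$ by $2(2r^2)^s$. So the derivative of order $s\ge1$ of $G\circ\gamma$ is at most $(6r^2)^s$. Finally cut into $6r^2$ equal pieces.
\end{proof}

Say that a time $n$ has \emph{level} $j$, where $j\ge j_0$, if
\begin{equation}\label{level}
2^j\ell_{2j+1}\le\kappa n<2^{j+1}\ell_{2j+3}.
\end{equation}
For such $n$ put $\Delta=2^{-j}\kappa n$, and let $r,p$ be as in lemma \ref{deriv}. Since $\log n\le Cj^2+\log(\ell/\kappa)$ and $p\ge2^{j^2-4}\ell/\kappa$, we have
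\begin{equation}\label{sizes}
\kappa p\le\ell_j\le\ell_{2j+1}\le\Delta,\qquad \frac np\log n\le C\Delta,\qquad r\le n\le\delta_j^{-1}.
\end{equation}

\begin{lemma}\label{crowd}
\textbf{Repetitive Orbits Rarely Expand.}

There is a constant $C_2$ with the following property. Let $n$ have level $j$ and let $1\le t\le n$. Consider the set of $z$ such that $z_0,\dots,z_{t-1}$ can be covered by at most $2^{1-j}n$ balls of radius $6\rho_j$, and $\log\|DF^t(z)\|>C_2\Delta$. This set has measure at most $e^{-\Delta}$.
\end{lemma}

\begin{proof}
Partition $\T^d$ into equal cubes with side between $\rho_j/2$ and $\rho_j$. Join two cubes if $F$ sends a point of one into the other. This graph has degree at most $e^{C\kappa}$.

The cubes visited by $z_0,\dots,z_{t-1}$ form a connected set with at most $M=\lceil C2^{-j}n\rceil$ elements. Traversing a spanning tree shows that such a set is the trace of a walk with at most $2M$ steps. So the number of possible sets is at most $C\rho_j^{-d}e^{C\kappa M}\le e^{C\Delta}$.

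Put $v=\lfloor(t-1)/p\rfloor$. Given the set, there are at most $n^{v+1}\le e^{C\Delta}$ choices for the cubes containing $z_0,z_p,\dots,z_{vp}$, by \eqref{sizes}. Thus the points $z$ in question are covered by $e^{C\Delta}$ sets of the form
$$
B=\{z:\dist(F^{ip}z,q_i)\le\varrho\ \text{ for }0\le i\le v\},\qquad\varrho=\sqrt d\,\rho_j.
$$

Fix a nonempty set $B$ of this form. Lift to $\R^d$ and put
$$
G_i(y)=\big(F^p(q_{i-1}+\varrho y)-q_i\big)/\varrho .
$$
Only one lift of $q_i$ is relevant, because $e^{\kappa p}\varrho$ is small. By lemma \ref{deriv}, each $G_i$ satisfies the hypothesis of lemma \ref{yom} with $K=e^{2\kappa p}$.

In these coordinates, a chord of $B(q_0,\varrho)$ parallel to a coordinate vector $e$ consists of two $r$-bounded curves. Apply lemma \ref{yom} to $G_1,\dots,G_v$ in turn, each time discarding the pieces that miss the closed unit ball. The integral of $|DF^{vp}e|$ over the part of the chord in $B$ is the length of the image of that part. It is therefore at most
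$$
2\varrho\,\big(12r^3e^{2\kappa p/r}\big)^v\le e^{C\Delta},
$$
where we used \eqref{sizes} and $\kappa n/r=\Delta$. Integrate over parallel chords and sum over $e$. The remaining $t-vp\le p$ steps cost a factor of at most $e^{\kappa p}\le e^\Delta$. Hence
$$
\int_B\|DF^t\|\,d\mu\le e^{C\Delta}.
$$
Sum over the sets $B$ and apply Markov's inequality.
\end{proof}
\end{subsection}

\begin{subsection}{From Finite Time to Infinite Time}

\begin{theorem}\label{main}
\textbf{Exponents Almost Surely Converge at a Universal Rate.}

There are $C$ and $\eps_0>0$, independent of $f$ and $\kappa$, with the following property. Let $\eps\le\eps_0$, let $f$ be $(\eps,\kappa)$-admissible, and let $F=\Phi_\eps\circ f$. With probability at least $1-\eps$, for all $k$ and all $n\ge\ell/\kappa$,
\begin{equation}\label{rate}
0\le A_k(F,n)-A_k(F)\le C\kappa\exp\Big(-\tfrac13\sqrt{\log(\kappa n/\ell)}\Big).
\end{equation}
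With probability one, \eqref{rate} holds for all sufficiently large $n$.
\end{theorem}

\begin{proof}
Let $n$ have level $j$, and consider the times in $[-n,n)$. Call two distinct times $s,t$ \emph{$i$-close} if $\dist(z_s,z_t)\le2\rho_i$. Call a time \emph{isolated} if no other time in $[-n,n)$ is $2j$-close to it. Let $Y_n(F)$ be the set of $z$ for which at least one of the following three statements fails.
\begin{enumerate}[(I)]
\item If $j\le i<2j$ and $s<t$ are $(i+1)$-close, then some time strictly between them is $i$-close to both.
\item If $s\in[0,n)$ is isolated, then for all $k$,
$$
S_k(-n,n)\ge S_k(-n,s)+S_k(s+1,n)-C_1\Delta.
$$
\item For no $t\in[1,n]$ does $z$ belong to the set of lemma \ref{crowd}.
\end{enumerate}

\emph{Step 1: the exceptional set is small.}
Draw $z$ from $\mu$, independently of $F$. Every realisation of $F$ preserves $\mu$, so $(F,z_s)$ has the same law as $(F,z)$. We may therefore apply lemmas \ref{third} and \ref{nocancel} with any fixed time $s$ as the origin.

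If $s,t$ are $(i+1)$-close and $\dist(z_u,z_s)\le\rho_i$, then $u$ is $i$-close to both $s$ and $t$. So lemma \ref{third} controls (I). Lemma \ref{nocancel} with $i=2j$ controls (II). Using \eqref{sizes} and $\delta_{j+1}^{1/2}=\delta_j^{\,4^j}$, we get
$$
\mathbb E\,\mu(Y_n(F))\le4n^2j\,\delta_{j+1}^{1/2}+dn\,\delta_{2j+1}+ne^{-\Delta}\le\delta_j^3.
$$
There are at most $\delta_j^{-1}$ times of level $j$. By Markov's inequality and a union bound, with probability at least $1-\delta_j$,
\begin{equation}\label{good}
\mu(Y_n(F))\le\delta_j\qquad\text{for all $n$ of level $j$}.
\end{equation}
Since $\sum_{j\ge j_0}\delta_j\le\eps$, \eqref{good} holds for all $j$ with probability at least $1-\eps$. By the Borel--Cantelli lemma it holds almost surely for all large $j$.

\emph{Step 2: a point visited twice is visited many times.}
Let $z\notin Y_n(F)$, and let $u$ be a time which is not isolated. Start with $u$ and a time which is $2j$-close to it. For $i=2j-1,\dots,j$, use (I) to insert between every two neighbouring times a new time which is $i$-close to both. We end with $2^j+1$ distinct times. At each of them the orbit is within $\sum_{i\ge j}2\rho_i\le3\rho_j$ of $z_u$.

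Among the points $z_u$ with $u$ not isolated, choose a maximal family with mutual distances greater than $6\rho_j$. The closed $3\rho_j$-balls around them are disjoint, and each is visited at more than $2^j$ of the $2n$ times. So all the points $z_u$ with $u$ not isolated are covered by at most $2^{1-j}n$ balls of radius $6\rho_j$.

\emph{Step 3: growth is nearly additive.}
Keep $z\notin Y_n(F)$. Let $s$ be the first isolated time in $[0,n)$, and put $s=n$ if there is none. By Step 2 and (III),
$$
\log\|DF^s(z)\|\le C_2\Delta.
$$
Since $|\det DF^s|=1$, all exterior powers of $DF^s(z)$ and of its inverse have norm at most $e^{C\Delta}$. Consequently
$$
S_k(-n,s)\ge S_k(-n,0)-C\Delta,\qquad S_k(s,n)\ge S_k(0,n)-C\Delta.
$$
If $s=n$, add these inequalities and use $S_k(n,n)=0$. If $s<n$, combine them with (II) and with $S_k(s+1,n)\ge S_k(s,n)-d\kappa$. In both cases
$$
S_k(-n,n)\ge S_k(-n,0)+S_k(0,n)-C\Delta.
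$$

\emph{Step 4: summation.}
On $Y_n(F)$ we use the trivial bound $0\le S_k(a,b)\le d\kappa(b-a)$. Integrating, with \eqref{good} and the invariance of $\mu$, gives
$$
A_k(F,n)-A_k(F,2n)\le C\kappa(2^{-j}+\delta_j)\le C\kappa2^{-j}.
$$
By \eqref{level}, at most $Ci$ of the times $n,2n,4n,\dots$ have level $i$. Hence
$$
A_k(F,n)-A_k(F)\le C\kappa\sum_{i\ge j}i2^{-i}\le C\kappa j2^{-j}.
$$
Also by \eqref{level}, $j\ge\frac12\sqrt{\log_2(\kappa n/\ell)}-C$. As $\frac12\sqrt{\log2}>\frac13$, this proves \eqref{rate}. For times below level $j_0$ the ratio $\kappa n/\ell$ is bounded, and \eqref{rate} follows from $A_k(F,n)\le d\kappa$ by enlarging $C$.
\end{proof}

The same proof works within symplectic maps, when $d=2m$. Restrict $\Xi$ to the Lie algebra of $U(m)$, and define $X_\xi$ by cutting off the Hamiltonian of $\xi$. In lemma \ref{local}, $U(m)$ replaces $SO(d)$. In lemma \ref{nocancel} it suffices to take $k\le m$, because $S_{2m-k}=S_k$. The leading singular $k$-planes of a symplectic matrix can then be chosen isotropic, and $U(m)$ is transitive on isotropic $k$-planes. Nothing else changes.
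\end{subsection}
\end{section}

\begin{section}{Chaos in Typical Iterations}\label{apps}

By theorem \ref{main}, it is enough to control a time equal to a large constant multiple of $\ell/\kappa$. We do so in two situations.

\begin{subsection}{Stability of Lyapunov Exponents}

\begin{lemma}\label{smooth}
\textbf{Conservative Smoothing.}

For every conservative $f$ and all small $\eps$, there are conservative maps $f_\eps$, converging to $f$ in $C^\infty$, with
\begin{equation}\label{approx}
\|f_\eps-f\|_{C^1}\le\eps,\qquad [f_\eps]_s\le\eps^{-s^2}\quad(s\ge2).
\end{equation}
If $f$ is analytic or Gevrey, one may take $f_\eps=f$.
\end{lemma}

\begin{proof}
The last assertion is immediate. In general, write $f$ as a linear map $L$ plus a periodic function. Let $\tilde f$ be obtained by deleting the Fourier modes of frequency greater than $1/\eps$. Write $O(\eps^\infty)$ for a quantity which is $O(\eps^N)$ for every $N$. Then $\tilde f-f=O(\eps^\infty)$ in every $C^s$ norm.

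The Jacobian $J=\det D\tilde f/\det L$ is a trigonometric polynomial of mean $1$ and degree at most $d/\eps$, and $J-1=O(\eps^\infty)$. Let $Y$ be the periodic gradient field with $\operatorname{div}Y=J-1$. Following Moser, let $\psi$ be the time one map of the time dependent field $-Y/(1+t(J-1))$. Then $\psi^*(J\mu)=\mu$, so $f_\eps=\tilde f\circ\psi$ is conservative.

On the complex strip $|\operatorname{Im}z|\le\eps$ this field is holomorphic and $O(\eps^\infty)$, and $\tilde f-L$ is bounded. Cauchy's estimates on a strip of half that width give $f_\eps-f=O(\eps^\infty)$ in every $C^s$ norm. They also give $[f_\eps]_s\le s!\,(C_f/\eps)^s$, which is at most $\eps^{-s^2}$ for $s\ge2$.
\end{proof}

\begin{theorem}\label{stable}
\textbf{Lyapunov Exponents are Stable in Probability.}

Let $f$ be any conservative map of $\T^d$. Let $f_\eps$ be conservative maps satisfying \eqref{approx}, and put $F=\Phi_\eps\circ f_\eps$. There is a function $\theta(\eps)\to0$ such that, with probability at least $1-\eps$,
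$$
\Big|\int\lambda_i(F,z)\,d\mu-\int\lambda_i(f,z)\,d\mu\Big|\le\theta(\eps)\qquad(1\le i\le d).
$$
If the exponents of $f$ are constant almost everywhere, then on the same event
$$
\int|\lambda_i(F,z)-\lambda_i(f)|\,d\mu\le\theta(\eps).
$$
\end{theorem}

\begin{proof}
In this proof constants may depend on $f$. The maps $f_\eps$ are $(\eps,\kappa)$-admissible for a fixed $\kappa$. Put $\Sigma_k(z)=\lambda_1(f,z)+\dots+\lambda_k(f,z)$.

Since $\|F-f\|_{C^1}\le C\eps$ and $f$ is $C^2$, induction on $t$ gives
$$
\dist(F^tz,f^tz)+\|\wedge^kDF^t(z)-\wedge^kDf^t(z)\|\le\eps e^{Ct}.
$$
Take $b=\lfloor c_0\ell\rfloor$ with $c_0>0$ small. All the norms $\|\wedge^kDf^t\|$ are at least $1$. Hence each of $S_k(0,b)$, $S_k(b,2b)$ and $S_k(0,2b)$ changes by at most $1$ when $F$ is replaced by $f$.

Fix an integer $H$. We claim that, as $\eps\to0$,
\begin{equation}\label{claim}
\frac{S_k(0,Hb)}{Hb}\to\Sigma_k(z)\quad\text{in measure, uniformly over realisations of }F.
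\end{equation}
Apply theorem \ref{king} to $f$ at the points $z_{ib}=F^{ib}z$, $0\le i\le H$, each of which has law $\mu$. Outside a set of measure $o(1)$, for all these $i$ and all $k$, each of
$$
\frac{S_k(ib,(i+1)b)}b,\qquad\frac{S_k((i+1)b,(i+2)b)}b,\qquad\frac{S_k(ib,(i+2)b)}{2b}
$$
equals $\Sigma_k(z_{ib})+o(1)$. Comparing consecutive values of $i$, we see that they all equal $\Sigma_k(z)+o(1)$. Submultiplicativity now gives the upper bound in \eqref{claim}.

For the lower bound, discard a set of arbitrarily small measure, so that every nonzero gap between exponents of $f$ at $z$ is at least some $\gamma>0$. Suppose first that $\lambda_k(f,z)>\lambda_{k+1}(f,z)$, and put $T_i=\wedge^kDF^b(z_{ib})$. The ratio of the two largest singular values of $T_i$ is at least $e^{\gamma b/2}$. So there are unit vectors $\alpha_i,\beta_i$ with
$$
T_i=\|T_i\|\big(\alpha_i\beta_i^{\mathsf T}+O(e^{-\gamma b/2})\big).
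$$
Since $\|T_{i+1}T_i\|\ge e^{-o(b)}\|T_{i+1}\|\|T_i\|$, we have $|\langle\beta_{i+1},\alpha_i\rangle|\ge e^{-o(b)}$. Multiplying out the fixed number $H$ of factors gives
$$
\|T_{H-1}\cdots T_0\|\ge\big(e^{-o(b)}-O(e^{-\gamma b/2})\big)\prod_{i<H}\|T_i\|.
$$
This is the lower bound at every gap. It is trivial at $k=0$ and $k=d$. Between consecutive such indices $\Sigma_k$ is affine in $k$ and $S_k$ is concave, so the bound holds for every $k$. This proves \eqref{claim}.

The functions in \eqref{claim} are uniformly bounded, so $A_k(F,Hb)\to A_k(f)$ uniformly in $F$. On the event of theorem \ref{main},
$$
|A_k(F)-A_k(f)|\le o(1)+C\exp\Big(-\tfrac13\sqrt{\log(c_0H/2)}\Big)
$$
for every fixed large $H$. Let $\eps\to0$ and then $H\to\infty$, and take differences in $k$. This proves the first assertion.

Now let $\Sigma_k$ be constant. By theorem \ref{king}, the sum $\sum_{i\le k}\lambda_i(F,\cdot)$ is at most the conditional expectation of $S_k(0,Hb)/(Hb)$ on the $F$-invariant sets. By \eqref{claim}, the positive part of $\sum_{i\le k}\lambda_i(F,\cdot)-\Sigma_k$ tends to zero in $L^1$. The integral of this difference also tends to zero, so the difference itself tends to zero in $L^1$.
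\end{proof}

By Pesin's formula (theorem \ref{pesin}), a conservative map has positive metric entropy exactly when $\int\lambda_1\,d\mu>0$. So positive metric entropy always persists with probability tending to one. Theorem \ref{stable} holds for every $j_0$. Taking $f_\eps$ from lemma \ref{smooth} and letting $j_0$ grow slowly as $\eps\to0$, we can arrange in addition that $F\to f$ in $C^\infty$.
\end{subsection}

\begin{subsection}{Momentum Descent and the Standard Map}

Let $\mathcal L$ be a real analytic loss on $\T^m$ whose Hessian determinant is not identically zero. Let $\varsigma(y)$ be the least singular value of the Hessian, and put
$$
\omega(\eta)=\operatorname{Leb}\{y:\eta\,\varsigma(y)<20\}.
$$
Since $\varsigma>0$ almost everywhere, $\omega(\eta)\to0$ as $\eta\to\infty$.

\begin{theorem}\label{mom}
\textbf{Perturbed Momentum Descent is Chaotic.}

Let $\eps=\eps(\eta)\le\eta^{-2}$ satisfy $\omega(\eta)\log(1/\eps)=o(\log\eta)$, and put $F=\Phi_\eps\circ f_\eta$. There is a function $\theta(\eta)\to0$ such that, for all large $\eta$, the following hold with probability at least $1-\eps$.
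\begin{enumerate}[(a)]
\item On an invariant set of measure at least $1-\theta$, the first $m$ exponents of $F$ are within $\theta\log\eta$ of $\log\eta$, and the other $m$ are within $\theta\log\eta$ of $-\log\eta$.
\item The metric entropy satisfies $|h_\mu(F)-m\log\eta|\le\theta\log\eta$.
\end{enumerate}
One may always take $\eps=\eta^{-B}$ with any fixed $B\ge2$. For the standard map one may take $\eps=e^{-\eta}$.
\end{theorem}

\begin{proof}
For large $\eta$, the map $f_\eta$ is $(\eps,\kappa)$-admissible with $\kappa=\log\eta+O(1)$. Its derivative at $(x,y)$ sends $(u,v)$ to $(v,v')$, where
$$
v'=-u+2v-\eta\nabla^2\mathcal L(y)v.
$$
Suppose that $\eta\varsigma(y)\ge20$ and $|u|\le|v|$. Then $|v'|\ge(\eta\varsigma(y)-3)|v|\ge17|v|$. Moreover $\|D\Phi_\eps-I\|\le\frac1{10}$. So at such a point $DF$ preserves the cone $\{|u|\le|v|\}$, and multiplies $|v|$ by at least $\eta\varsigma(y)/2$.

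Fix a large $H$, put $n=\lceil H\ell/\kappa\rceil$, and write $z_t=(x_t,y_t)$. By the invariance of $\mu$, we have $\eta\varsigma(y_t)\ge20$ for all $0\le t<n$, outside a set of measure at most $n\omega(\eta)=o(1)$. The cone contains the $m$-dimensional space $\{u=0\}$. So outside that set
$$
S_m(0,n)\ge m\sum_{t<n}\log\big(\eta\varsigma(y_t)/2\big),
$$
and all the terms are positive. For each $t$, the corresponding logarithm is at least $\log(\eta/(2\log\eta))$ outside a set of measure $\operatorname{Leb}\{\varsigma<1/\log\eta\}=o(1)$. Since $S_m\ge0$ everywhere,
$$
A_m(F,n)\ge(m-o(1))\log\eta
$$
for every realisation of $F$. Apply theorem \ref{main}, let $\eta\to\infty$, and then let $H\to\infty$. On the event of that theorem we get $A_m(F)\ge(m-o(1))\kappa$.

Every exponent lies in $[-\kappa,\kappa]$, and their sum is zero. Therefore
$$
\int\sum_{i\le m}(\kappa-\lambda_i)\,d\mu=\int\sum_{i>m}(\kappa+\lambda_i)\,d\mu=o(\kappa),
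$$
and all the summands are nonnegative. Markov's inequality gives (a), and Pesin's formula gives (b). The last assertions follow from $\omega(\eta)\to0$ in general, and from $\omega(\eta)=O(1/\eta)$ for the standard map.
\end{proof}

By the remark after theorem \ref{main}, the perturbation here may also be taken symplectic.
\end{subsection}
\end{section}

\begin{section}{Chaos and Learning: A Summary}\label{summary}

We return to the two questions of section \ref{intro}.
\begin{enumerate}

\item \emph{A learning iteration can be almost surely chaotic in a literal sense.} Take $\eta=1,2,3,\dots$ in theorem \ref{mom}. The failure probabilities are summable, so almost surely all but finitely many of the maps are chaotic. Each is a single smooth deterministic rule, and the conclusion concerns infinite time. For most initialisations, infinitesimal errors grow by a factor $\eta^{1+o(1)}$ per step. By the definition of metric entropy, some finite labelling of the states produces labels with entropy rate $(m+o(1))\log\eta$. So even the whole past of these labels does not determine the next one.

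\item \emph{Nonzero exponents survive a typical perturbation, when typical is meant in the sense of probability.} This is theorem \ref{stable}. It turns single examples into random families. For instance, combine it with \cite{bt}. Every $C^\infty$ neighbourhood of an area preserving diffeomorphism of $\T^2$ with an elliptic periodic point then contains one of our random families, in which positive metric entropy has probability as close to one as we wish.

\item \emph{Chaos can be certified in finite time.} On the event of theorem \ref{main}, an integral over a known number of steps determines the integrated exponents to any prescribed accuracy. Almost surely, either $h_\mu(F)>0$, or else
$$
\int\log\|DF^n\|\,d\mu=O\Big(n\exp\big(-\tfrac13\sqrt{\log n}\big)\Big).
$$
\end{enumerate}

The results have definite limits. Volume preservation is essential to the proof, so momentum with friction is not covered. The perturbation has the specific law of definition \ref{frozen}. It changes the whole update rule, not only the loss. In particular we make no claim about the unperturbed standard family. Whether theorem \ref{main} holds when only the loss is drawn at random is a natural next question.
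\end{section}

\appendix
\begin{section}{Standard Results Used}\label{app}

For the first two statements see \cite{bp}.

\begin{theorem}\label{king}
\textbf{Oseledets and Kingman.}

Let $F$ be conservative. For almost every $z$ there are numbers $\lambda_1(F,z)\ge\dots\ge\lambda_d(F,z)$, constant along orbits, such that
$$
\frac1nS_k(0,n)\to\lambda_1(F,z)+\dots+\lambda_k(F,z)
$$
almost everywhere and in $L^1$. The limit equals $\inf_n n^{-1}\mathbb E_\mu[S_k(0,n)\mid\mathcal I]$, where $\mathcal I$ is the $\sigma$-algebra of $F$-invariant sets.
\end{theorem}

\begin{theorem}\label{pesin}
\textbf{Pesin's Formula.}

The metric entropy $h_\mu(F)$ of a conservative map, that is, the supremum of the entropy rates of finite measurable partitions, satisfies
$$
h_\mu(F)=\int\sum_i\max\{\lambda_i(F,z),0\}\,d\mu(z).
$$
\end{theorem}

\begin{lemma}\label{sub}
\textbf{Sublevel Sets of Analytic Functions.}

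Let $\varphi$ be a real analytic function on a compact connected Lie group, not identically zero. There are $C,c>0$ such that $\{|\varphi|\le\tau\}$ has Haar measure at most $C\tau^c$ for all $\tau>0$.
\end{lemma}

Indeed, near each point some directional derivative of $\varphi$, of some order $s\ge0$, is bounded away from zero. If $s\ge1$, the sublevel set meets each segment in that direction in a set of length $O(\tau^{1/s})$. Fubini's theorem and compactness give the bound.
\end{section}

\end{document}
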